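\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\BB{\mathbb{B}}
\def\calA{\mathcal{A}}
\def\calB{\mathcal{B}}
\def\calS{\mathcal{S}}
\def\tr{^{\mathsf{\scriptscriptstyle T}}}
\def\a{{\rm a}}
\def\e{{\rm e}}
\def\g{{\rm g}}
\def\w{{\rm w}}
\def\str{^{\star}}
\def\des{_{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Proof of Practical Complete Tracking\\ With Pivoted Unidirectional Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Willebeek-LeMair and Woolsey on vehicles driven by a one-way actuator that pivots in a plane. The vehicle is smooth and control-affine with a bounded actuation matrix, and neither thrust nor angular acceleration saturates. The theorem states that if a smooth input-to-state stabilizing tracking law exists for an unconstrained thrust vector, then the vehicle can track every smooth trajectory of the unconstrained model, from every initial state, to any prescribed positive ultimate error. The new proof multiplies the unwrapped angle of the commanded thrust by a cutoff of its magnitude. The product is a pivot reference that remains smooth through free fall, and the inner-loop analysis reduces to one scalar linear differential equation. A multirotor example is worked analytically.
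\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

A multirotor accelerates by pointing its thrust axis along a commanded vector, and common tracking controllers obtain their attitude reference by normalizing that vector~\cite{lee}. The normalization fails when the command is zero. This \textit{free-fall singularity} affects any actuator that pushes in one direction and must be rotated to push in another.

Willebeek-LeMair and Woolsey~\cite{pivot} showed that, in the plane, the singularity rules out exact tracking of some references but permits tracking of all of them to any positive tolerance. The second statement is their main theorem. It assumes unsaturated inputs and a baseline law that provides input-to-state stability (ISS) when the thrust vector is unconstrained. Their proof computes the interval of pivot angles for which the thrust lies in a ball around the command. It shrinks this interval to one that varies smoothly, converts it to modified Rodrigues parameters (MRPs), builds a Lyapunov function for the moving set, and backsteps through several gated terms. Their sequel~\cite{gimbal} treats three-dimensional gimbals and a positive lower limit on thrust, again with a smoothed set of admissible angles, MRPs, and backstepping.

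The contribution of this paper is a proof of the planar theorem that needs none of those steps. It rests on one observation: \textit{while the command and the thrust are both small, the pivot may turn through any angle without leaving the tolerance}. We therefore assign the pivot a single target angle, equal to the unwrapped angle of the command times a cutoff of its magnitude. The target is smooth because it is constant near free fall, and it is accurate enough by the triangle inequality. What remains is to make a double integrator follow a smooth signal. The resulting controller differs from that of~\cite{pivot}, but it gives the same ultimate bound under the same hypotheses.

Several ingredients are borrowed. The problem, the ball around the command, and the concluding use of ISS are from~\cite{pivot}, as is the device of reselecting an angular branch where the control law does not depend on it. Attenuating singular feedback terms by a function of the command's magnitude appears in the work of Hua, Hamel, Morin, and Samson~\cite{hua}. Path lifting in attitude control, and the unwinding that accompanies it, are studied in~\cite{bhat,mayhew}. Feedback linearization is classical~\cite{khalil}. The step that shortens the proof is to apply the cutoff to the lifted reference angle itself.

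Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:design} contains the controller and the entire proof. Section~\ref{sec:example} works an example, and Section~\ref{sec:conclusions} concludes.

Throughout, smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\|v\|_A$ is the distance from $v$ to a set $A$. The closed unit ball of $\RR^n$ is $\bar\BB^n$, the standard basis of $\RR^2$ is $\e_1,\e_2$, and $\calS=\e_2\e_1\tr-\e_1\e_2\tr$. We write $\nu(s)=[\cos s\;\;\sin s]\tr$, so that $\nu'=\calS\nu$ and $\|\nu(s_1)-\nu(s_2)\|\leq|s_1-s_2|$.

\section{PROBLEM FORMULATION} \label{sec:problem}

The setting is that of~\cite{pivot}. The vehicle obeys
\begin{subequations} \label{eq:sys}
\begin{align}
    \dot x &= f(t,x)+\g(t,x)\lambda u_1 \label{eq:outer}\\
    \dot\lambda &= \calS\lambda\,\omega \label{eq:pose}\\
    \dot\omega &= u_2 \label{eq:rate}
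\end{align}
\end{subequations}
with outer-loop state $x\in\RR^n$, pivot direction $\lambda\in\SS^1$, and pivot rate $\omega\in\RR$. Admissible inputs $u_1\geq0$ and $u_2\in\RR$ are piecewise continuous in time, and $\a=\lambda u_1$ is called the thrust. The maps $f$ and $\g$ are smooth on $\RR_{\geq0}\times\RR^n$. The matrix $\g(t,x)\in\RR^{n\times2}$ is bounded and has full column rank uniformly. Of these last two properties we use only the consequence
\begin{equation}
    0<\bar\g<\infty,\qquad \bar\g={\sup}_{t,x}\|\g(t,x)\|.
\end{equation}

Let $X\str$ be the set of solutions on $\RR_{\geq0}$ of the unconstrained model $\dot x=f(t,x)+\g(t,x)u_\a(t)$, where $u_\a$ ranges over all smooth $\RR^2$-valued functions. No bound is placed on these solutions, their inputs, or their derivatives. Given $x\str\in X\str$, put $e=x-x\str$ and
\begin{align*}
    f_{x\str}(t,e)&=f(t,e+x\str(t))-\dot x\str(t),\\
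    \g_{x\str}(t,e)&=\g(t,e+x\str(t)).
\end{align*}

\begin{assumption} \label{assmp:ISS}
There are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal{K}_\infty$, and, for each $x\str\in X\str$, a known smooth map $\kappa_{x\str}:\RR_{\geq0}\times\RR^n\to\RR^2$ such that the solutions of
\begin{equation}
    \dot e=f_{x\str}(t,e)+\g_{x\str}(t,e)\kappa_{x\str}(t,e)+\w(t) \label{eq:surrogate}
\end{equation}
satisfy, for all $\w\in L^\infty(\RR_{\geq0},\RR^n)$ and $t\geq T\geq0$,
\begin{equation}
    \|e(t)\|\leq\beta(\|e(T)\|,t-T)+\gamma\bigl({\sup}_{s\geq T}\|\w(s)\|\bigr). \label{eq:ISS}
\end{equation}
\end{assumption}

\begin{definition}
A controller for~\eqref{eq:sys}, parameterized by $x\str$, achieves \textit{practical complete tracking} (PCT) with tolerance $\Delta>0$ if its closed-loop solutions satisfy
\begin{equation}
    \limsup_{t\to\infty}\|x(t)-x\str(t)\|\leq\Delta
\end{equation}
for every $x\str\in X\str$ and every initial state.
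\end{definition}

The statement to be proved is~\cite[Corollary~2]{pivot}: under Assumption~\ref{assmp:ISS}, PCT is achievable with every tolerance $\Delta>0$. The impossibility of exact tracking~\cite[Theorem~1]{pivot} is a separate fact and is not used.

\section{CONTROLLER DESIGN} \label{sec:design}

Fix $x\str\in X\str$, a thrust tolerance $r>0$, and a gain $k>0$. Denote the commanded thrust, its magnitude, and the ball of acceptable thrusts by
\begin{equation}
    \a\str=\kappa_{x\str}(t,e),\quad \rho=\|\a\str\|,\quad \calA=\a\str+r\bar\BB^2.
\end{equation}
Section~\ref{subsec:inner} steers $\a$ to $\calA$, and Section~\ref{subsec:long} deduces the bounds on $e$. The only outside results needed are two standard facts about a smooth differential equation on an open set. Its solutions exist locally and are unique and smooth. Also, a solution whose graph stays in a compact subset of that open set as $t$ increases to a finite time continues beyond that time.

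\subsection{Inner-loop Design} \label{subsec:inner}

\subsubsection{Unwrapping the Angles}
Choose any $\phi(0)\in\RR$ with $\lambda(0)=\nu(\phi(0))$ and let $\dot\phi=\omega$. Then~\eqref{eq:pose},~\eqref{eq:rate} become
\begin{equation}
    \lambda=\nu(\phi),\qquad \ddot\phi=u_2.
\end{equation}
The command is unwrapped only while it is away from zero. On each maximal time interval where $\rho>r/8$, let $\psi$ be the continuous real-valued function with
\begin{equation}
    \a\str=\rho\,\nu(\psi)
\end{equation}
whose limit at the left endpoint lies in $(-\pi,\pi]$. At all other times, let $\psi=0$. This rule is causal. The winding numbers of $\phi$ and $\psi$ are the only memory the controller needs.

\subsubsection{Specifying a Target Thrust}
Take a smooth function $\zeta:\RR\to[0,1]$ with $\zeta(s)=0$ for $s\leq r/4$ and $\zeta(s)=1$ for $s\geq r/2$. Define the target angle and magnitude by
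\begin{equation}
    \phi\des=\zeta(\rho)\,\psi,\qquad
    m=\zeta(\rho)\,\rho+\bigl(1-\zeta(\rho)\bigr)\frac r2. \label{eq:target}
\end{equation}
Thus the target thrust $m\,\nu(\phi\des)$ interpolates, in polar coordinates, between the command and the constant $\frac r2\e_1$. The next two lemmas show that it is accurate and smooth.

\begin{lemma} \label{lem:close}
At all times, $m\geq r/4$ and $\|m\,\nu(\phi\des)-\a\str\|\leq r$. If $\rho\geq r/2$, then $m\,\nu(\phi\des)=\a\str$.
\end{lemma}

\begin{proof}
If $\rho\geq r/2$, then $(m,\phi\des)=(\rho,\psi)$. Otherwise $r/4\leq m\leq r/2$, so $m\,\nu(\phi\des)$ and $\a\str$ both have norm at most $r/2$.
\end{proof}

\begin{lemma} \label{lem:smooth}
Let $\a\str$ be continuous on $[0,\tau]$, where $\tau\geq0$. There are an open disk $D$ centered at $\a\str(\tau)$ and a smooth map $F:D\to[r/4,\infty)\times\RR$ such that, for any continuous extension of $\a\str$,
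\begin{equation}
    (m,\phi\des)=F(\a\str)
\end{equation}
on every time interval that contains $\tau$ and on which $\a\str\in D$.
\end{lemma}

\begin{proof}
If $\rho(\tau)<r/4$, take $D\subset\{v:\|v\|<r/4\}$ and $F\equiv(r/2,0)$. Otherwise take $D\subset\{v:\|v\|>r/8\}$. On this disk the norm is smooth, and the polar angle has a smooth branch equal to $\psi(\tau)$ at the center. By continuity, $\psi$ agrees with that branch while $\a\str$ stays in $D$. Substituting the norm and the branch into~\eqref{eq:target} gives $F$.
\end{proof}

\subsubsection{Tracking the Target}
Set
\begin{equation}
    u_1=m. \label{eq:u1}
\end{equation}
By Lemma~\ref{lem:smooth}, $(m,\phi\des)$ is locally the smooth function $F(\kappa_{x\str}(t,e))$ of $(t,e)$. Differentiate it by the chain rule along $\dot e=f_{x\str}+\g_{x\str}m\,\nu(\phi)$ and $\dot\phi=\omega$. The first derivative is a smooth function of $(t,e,\phi)$, and the second is a smooth function of $(t,e,\phi,\omega)$. Neither involves $u_2$, so both are available for feedback.

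Since $m$ may grow without bound, a small angular error need not give a small thrust error. We therefore regulate the arc length
\begin{equation}
    z=m\theta,\qquad \theta=\phi-\phi\des.
\end{equation}
Its second derivative is $\ddot z=\ddot m\theta+2\dot m\dot\theta+m(u_2-\ddot\phi\des)$, and $m\geq r/4$. The choice
\begin{equation}
    u_2=\ddot\phi\des-\frac1m\bigl(\ddot m\theta+2\dot m\dot\theta+2k\dot z+2k^2z\bigr) \label{eq:u2}
\end{equation}
is thus always defined, and it yields
\begin{equation}
    \ddot z+2k\dot z+2k^2z=0. \label{eq:linear}
\end{equation}
We measure the inner-loop error by
\begin{equation}
    V=\sqrt{z^2+(z+\dot z/k)^2}.
\end{equation}

\begin{theorem} \label{thm:inner}
From every initial state, the system~\eqref{eq:sys} with the law~\eqref{eq:u1},~\eqref{eq:u2} has a unique maximal solution, defined on an interval $[0,t_{\max})$. Along it, $u_1\geq r/4$ and $u_2$ are smooth functions of time, and for $0\leq T\leq t<t_{\max}$,
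\begin{equation}
    \|\a(t)\|_{\calA(t)}\leq V(t)=V(T)\exp(-k(t-T)). \label{eq:attract}
\end{equation}
\end{theorem}

\begin{proof}
Given the history up to any time $\tau\geq0$, Lemma~\ref{lem:smooth} shows that the closed loop near $\tau$ is one smooth differential equation for $(e,\phi,\omega)$ on the open set
\begin{equation}
    \{(t,e,\phi,\omega):\kappa_{x\str}(t,e)\in D\}. \label{eq:domain}
\end{equation}
This gives existence, uniqueness, and smoothness. By~\eqref{eq:linear}, $z=C\exp(-kt)\cos(kt+c)$ for constants $C\geq0$ and $c$. Then $z+\dot z/k=-C\exp(-kt)\sin(kt+c)$, so $V=C\exp(-kt)$. Finally, Lemma~\ref{lem:close} gives
\begin{align}
    \|\a-\a\str\|&\leq m\|\nu(\phi)-\nu(\phi\des)\|+\|m\,\nu(\phi\des)-\a\str\| \notag\\
    &\leq|z|+r\leq V+r, \label{eq:thrust_error}
\end{align}
which proves~\eqref{eq:attract}.
\end{proof}

\subsection{Long-term Behavior of the Composite System} \label{subsec:long}

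As in~\cite{pivot}, the thrust error is now treated as the disturbance in~\eqref{eq:surrogate}. We also verify that no solution escapes in finite time.

\begin{theorem} \label{thm:main}
Under Assumption~\ref{assmp:ISS}, every solution in Theorem~\ref{thm:inner} has $t_{\max}=\infty$. Hence $\|\a(t)\|_{\calA(t)}\to0$ exponentially from every initial state. For all $t\geq T\geq0$,
\begin{equation}
    \|e(t)\|\leq\beta(\|e(T)\|,t-T)+\gamma\bigl(\bar\g r+\bar\g V(T)\bigr), \label{eq:transient}
\end{equation}
and consequently
\begin{equation}
    \limsup_{t\to\infty}\|e(t)\|\leq\gamma(\bar\g r). \label{eq:ultimate}
\end{equation}
If, in addition, $\|\a\str(t)\|\geq r/2$ for all large $t$, then $e(t)\to0$.
\end{theorem}

\begin{proof}
Let $0\leq T\leq t<t_{\max}$. On $[0,t]$ the error solves~\eqref{eq:surrogate} with $\w=\g_{x\str}\cdot(\a-\a\str)$. Extend $\w$ by zero after time $t$. By~\eqref{eq:attract}, $\|\w\|\leq\bar\g r+\bar\g V(T)$ on $[T,\infty)$, so~\eqref{eq:ISS} gives~\eqref{eq:transient}.

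Suppose that $t_{\max}<\infty$. Then $e$ is bounded by~\eqref{eq:transient}, and $\dot e$ is bounded by~\eqref{eq:surrogate}. Thus $e$ and $\a\str$ extend continuously to $[0,t_{\max}]$. Apply Lemma~\ref{lem:smooth} with $\tau=t_{\max}$. It shows that $m$, $\phi\des$, and their first derivatives are bounded near $t_{\max}$. Since $z$ and $\dot z$ are bounded and $m\geq r/4$, the angle $\phi=\phi\des+z/m$ and its derivative $\omega$ are bounded there too. The graph of the solution therefore stays in a compact subset of~\eqref{eq:domain} as $t\uparrow t_{\max}$. The solution then continues past $t_{\max}$, a contradiction.

Letting $t\to\infty$ and then $T\to\infty$ in~\eqref{eq:transient} proves~\eqref{eq:ultimate}. If $\rho\geq r/2$ on $[T,\infty)$, the last assertion of Lemma~\ref{lem:close} removes $r$ from~\eqref{eq:thrust_error} on that interval, and hence from~\eqref{eq:transient}. The same two limits then give $e(t)\to0$.
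\end{proof}

\begin{corollary} \label{cor:PCT}
Under Assumption~\ref{assmp:ISS}, every system~\eqref{eq:sys} admits a PCT controller with any tolerance $\Delta>0$.
\end{corollary}

\begin{proof}
Take $r=\gamma^{-1}(\Delta)/\bar\g$ in~\eqref{eq:ultimate}.
\end{proof}

This completes the proof. The remarks below are not needed for it.

\begin{remark}
Corollary~\ref{cor:PCT} is~\cite[Corollary~2]{pivot}. Theorems~2--4 of~\cite{pivot} are stated for the control law of that paper, and each has its counterpart for~\eqref{eq:u1},~\eqref{eq:u2}. Global attraction of $\calA$ follows from~\eqref{eq:attract}, and the ultimate bound~\eqref{eq:ultimate} is identical. For the ball $\calB_T=\gamma(\bar\g r+\bar\g V(T))\bar\BB^n$, inequality~\eqref{eq:transient} reads $\|e(t)\|_{\calB_T}\leq\beta(\|e(T)\|,t-T)$. This is the stability estimate of~\cite[Theorem~3]{pivot}, with the present $V$ in place of the inner-loop error measure used there. Both laws use the command and its first two time derivatives.
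\end{remark}

\begin{remark}
The memory in $\psi$ is what makes~\eqref{eq:target} possible. Suppose a target direction $\lambda\des$ were a continuous function of $\a\str$ alone, with some nonnegative multiple of $\lambda\des$ always in $\calA$. On the circle $\|\a\str\|=2r$ this forces $\lambda\des\tr\a\str>0$. The map $\lambda\des$ would then have degree one on that circle and could not extend continuously over the disk.
\end{remark}

\begin{remark}
The controller can unwind. If the command circles the origin several times and then shrinks to zero, the target angle reverses those turns. It does so only while $\rho<r/2$, which is why the estimates are unaffected, but the motion can be fast when $r$ is small. As in~\cite{pivot}, no bound on $\omega$ or $u_2$ that is uniform in time is asserted.
\end{remark}

\section{ANALYTICAL EXAMPLE} \label{sec:example}

Consider the planar multirotor $\ddot p=-g\e_2+\lambda u_1$, with position $p\in\RR^2$, gravity $g$, and $x=(p,\dot p)$. Write $\tilde p=p-p\str$ and take the baseline law
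\begin{equation}
    \a\str=\ddot p\str+g\e_2-\tilde p-2\dot{\tilde p}.
\end{equation}
The error then obeys
\begin{equation}
    \ddot{\tilde p}+2\dot{\tilde p}+\tilde p=\a-\a\str. \label{eq:example}
\end{equation}
The left side is an exponentially stable linear system that does not depend on the reference, so Assumption~\ref{assmp:ISS} holds.

Let the reference be the dive $\ddot p\str+g\e_2=(1-t)\e_2$. As observed in~\cite{pivot}, no admissible input reproduces it, because $\lambda$ would have to jump from $\e_2$ to $-\e_2$ at $t=1$. Take any $r\in(0,2)$ and start from $e(0)=0$, $\phi(0)=\pi/2$, and $\omega(0)=0$. Then $\a(0)=\a\str(0)=\e_2$ and $\dot\a\str(0)=-\e_2$, so $\theta(0)=\dot\theta(0)=0$. It follows that $V\equiv0$ and $\|\a-\a\str\|\leq r$ at all times. The impulse response of~\eqref{eq:example} is $s\exp(-s)$, whence
\begin{equation}
    \|\tilde p(t)\|\leq r\int_0^\infty s\exp(-s)\,\mathrm{d}s=r\qquad\forall\,t\geq0.
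\end{equation}
Moreover, $e$ is bounded by~\eqref{eq:transient}, so $\|\a\str(t)\|\to\infty$, and the last assertion of Theorem~\ref{thm:main} gives $e(t)\to0$. The vehicle thus turns over using smooth inputs, never strays more than $r$ from the reference position, and converges to the dive afterward.

\section{CONCLUSIONS} \label{sec:conclusions}

For a planar pivot with unsaturated inputs and a smooth ISS baseline law, practical complete tracking follows from the interpolation~\eqref{eq:target}, the linear equation~\eqref{eq:linear}, and the triangle inequality. The same argument shows that the inputs are smooth, that the thrust magnitude is bounded away from zero, and that the tracking error converges to zero whenever the command eventually stays at least $r/2$ from free fall.

The proof uses the fact that the circle is covered by a line, on which angles can be scaled. The sphere has no such covering, and we make no claim about the gimbaled systems of~\cite{gimbal}. Finding an equally short argument for them is a natural next step.

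\end{document}
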